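# Off the Poisson Trail: the Easy Phase of 1-in-3 Satisfiability on Locally Sparse Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the Poisson hypergraph, ε–1-in-3 SAT passes directly from Easy-SAT to Easy-UNSAT when the probability of negation ε lies between 0.273 and 1/2. We ask whether this is due to the signs or to the hypergraph. We take any locally sparse sequence of hypergraphs (diverging girth suffices), keep each clause with a fixed probability $p$, and draw the signs at random. For ε = 1/2 we locate a sharp SAT/UNSAT transition by a subgraph count, and polynomial algorithms succeed with high probability strictly on either side of it. Nothing is assumed about degrees or expansion. For every ε < 1/2 this fails. There are then locally sparse hypergraphs, with degrees two and three, on which for an interval of $p$ the formula is with high probability UNSAT and exponentially hard for resolution.

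## I. Introduction

A clause of 1-in-3 SAT asks that exactly one of its three literals be True. In the ensemble of [1, 2], the clauses form a Poisson random hypergraph of mean connectivity γ, and each literal is negated with probability ε ∈ [0, 1/2]. The problem is NP-complete, yet for ε = 1/2 the transition is known to lie at γ = 1, with no Hard region on either side [3]. Refs. [1, 2] extend this picture to ε ≥ 0.273. Throughout that range the threshold is that of the *2-SAT relaxation*, in which "exactly one" is weakened to "at most one", and it is detected by Unit Clause propagation (UC).

These results follow a decimation algorithm through differential equations, so they depend on the residual hypergraph staying uniformly random. Here we separate the two sources of randomness. The hypergraph is given, and only the signs and a dilution are random. For which ε does the Easy phase survive? The answer is that the interval [0.273, 1/2] shrinks to the single point 1/2.

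Random signs on a given hypergraph have been studied for refutation at very high densities [4, 5]. For 2-SAT, counting small contradictory subgraphs gives the threshold of the uniform ensemble [6] and of non-uniform random ensembles [7]. The graphs that support an unsatisfiable 2-SAT formula are classified in [8]. Cavity computations suggest that removing variables of degree below two makes problems like ours Hard [9]. We know of no earlier exact threshold for 1-in-3 SAT on a general class of given hypergraphs.

## II. Results

### A. Statements

Let $H$ be a 3-uniform hypergraph on $N$ variables and Γ its factor graph, whose nodes are the variables and the clauses. The formula $F(H,p,\epsilon)$ keeps each clause with probability $p$ and negates each literal with probability ε, all independently. We write w.h.p. for "with probability tending to 1". The *excess* of a graph is its number of edges minus its number of nodes. Its *rank* is the excess plus the number of components.

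An *obstruction* is a subgraph of Γ that is a subdivision of one of the following:

1. two loops joined by an edge;
2. two loops at one node;
3. two nodes joined by four edges;
4. the complete graph $K_4$;
5. two nodes joined by three edges (a *theta*), provided both nodes are clauses.

The subdivided edges are its *branches*, and their ends are its *branch nodes*. Let $n_\ell$ be the number of obstructions with $\ell$ edges. Each of them has between $\ell/2-2$ and $\ell/2$ clauses. Put

$$g(H)=\min\{\ell: n_\ell>0\},\qquad \lambda(H)=\max_\ell\, n_\ell^{2/\ell},$$

with $g=\infty$ if there is no obstruction.

A sequence of hypergraphs is *locally sparse* if $g\to\infty$. It suffices that the smallest connected subgraph with two cycles have diverging size. The condition is necessary for the formula to be SAT w.h.p. at ε = 1/2, by Lemma 1(b) below.

**Theorem 1.** *Let $(H_N)$ be locally sparse, let $p\in(0,1]$ be fixed, and let $F=F(H_N,p,1/2)$.*

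*(a) If $\limsup p\lambda(H_N)<2$, a randomised polynomial-time algorithm finds a solution of $F$ w.h.p.*

*(b) If $\liminf p\lambda(H_N)>2$, the 2-SAT relaxation of $F$ is UNSAT w.h.p.*

In case (b) some variable leads to a contradiction under UC for both of its values [10]. This gives a resolution refutation of linear size, found in polynomial time. Neither algorithm needs to know λ.

For the Poisson hypergraph, $\mathbb E\, n_\ell=O(\ell^5(2\gamma)^{\ell/2}/N)$. Thus $g\to\infty$ and $\lambda\le2\gamma+o(1)$ w.h.p., and part (a) recovers the SAT phase γ < 1 of [3].

**Theorem 2.** *For every $\epsilon\in[0,1/2)$ there are $c>0$ and a locally sparse sequence $(H_N)$, with all degrees in $\{2,3\}$, such that for every fixed $p\in[1-c,1]$ the following holds w.h.p. The formula $F(H_N,p,\epsilon)$ is UNSAT, and every resolution refutation of it has size at least $e^{cN}$.*

For resolution, each clause is written as one disjunction of length three and three of length two.

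### B. Obstructions

**Lemma 1.** *(a) A connected subgraph of Γ with minimum degree at least two and no obstruction is a cycle, or a theta with a variable as a branch node. In particular, every connected subgraph of rank at least three contains an obstruction.*

*(b) The edges of any obstruction have a "bad" signing, under which the 2-SAT relaxation of its clauses is UNSAT.*

*Proof.* (a) If the graph is not a cycle and avoids types 1 and 2, it contains a theta. Suppose it is larger than this theta. Then it contains either a cycle meeting the theta in at most one node, which gives type 1 or 2, or a new path between two nodes of the theta. If these are the two branch nodes we get type 3. If they are interior to different branches we get type 4. Otherwise they lie on one branch, and we get type 1 or 2.

(b) Give opposite signs to the two edges at each variable of degree two. Say that a variable branch node *supports* the end of a branch if the literal on that edge is False. A clause branch node supports it if that literal is True. Propagation along a branch shows that, in a solution of the relaxation, every branch is supported at one end at least.

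A clause supports at most one end, which settles type 5. At a variable branch node the signs split the ends into two groups of our choice, and only one group is supported. A clause can do no better than such a variable, so in types 1–4 we may treat all branch nodes as variables. We choose the groups as follows.

- Type 1: separate the loop from the joining branch. Each node must support its loop, so the joining branch is unsupported.
- Type 2: separate the two loops.
- Type 3: use $\{1,2\},\{3,4\}$ at one node and $\{1,3\},\{2,4\}$ at the other. At most three branches are supported.
- Type 4: at each node, separate the branch of a fixed perfect matching from the other two. The two matching branches use up two nodes, and the branch between those nodes is unsupported. ∎

### C. The Easy-SAT side

The algorithm first assigns all variables and ignores contradictions. It then repairs the result. In this subsection Γ is restricted to the kept clauses.

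**The first pass.** A clause *pushes* one of its unassigned variables if its first-assigned literal is True, or if that variable is its last unassigned one. It asks for the literal to be False if the clause already has a True literal, and True otherwise.

While something is pushed, choose a clause and a variable it pushes, by a fixed rule. Assign the variable as requested, and call the clause its *reason*. When nothing is pushed, begin a new *round* by setting the first unassigned variable to False. Let σ be the final assignment.

Let $u,v,z$ be the variables of a clause $a$ in order of assignment. Define a map $\pi_a$ on them.

- If the literal of $u$ is True, put $\pi_a(v)=\pi_a(z)=u$. Choose $\pi_a(u)$ among the other two variables by an auxiliary fair coin.
- If it is False, put $\pi_a(v)=z$ and $\pi_a(z)=v$. Put $\pi_a(u)=v$ if the literal of $v$ is True, and $\pi_a(u)=z$ otherwise.

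If σ satisfies $a$, the True literal always belongs to $x$ or to $\pi_a(x)$. Flipping these two variables together therefore keeps $a$ satisfied. A *route* is a trail in Γ which, whenever it passes through a clause $a$ coming from $x$, leaves to $\pi_a(x)$.

**Lemma 2.** *Take distinct kept clauses $a_1,\dots,a_k$ and variables $x_i\ne y_i$ in $a_i$. The probability that $\pi_{a_i}(x_i)=y_i$ for all $i$ is $2^{-k}$.*

*Proof.* Reveal the sign of an edge when its variable is assigned. The literal of that variable in any clause other than its reason is then a fresh fair coin. In a clause $a$ this applies to $u$, and it applies to $v$ when the literal of $u$ is False.

Consider the event $\pi_a(x)=y$. If $u=y$, it holds exactly when the literal of $u$ is True. If $u\notin\{x,y\}$, it holds exactly when that literal is False. If $u=x$, it is decided by the auxiliary coin or by the literal of $v$. So each event is decided by its own fair coin, whose identity and required value are known before it is tossed. Conditioning successively gives $2^{-k}$. ∎

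**Lemma 3.** *Every clause violated by σ lies on a cycle made of two routes.*

*Proof.* If a clause $b$ pushes $x$, then $\pi_b(x)$ is the variable whose assignment made $b$ start pushing. It is assigned before $x$ and in the same round. Hence, by moving repeatedly from a variable to its reason and on along π, we follow a route to the first variable of the round.

A violated clause $a$ has pushed some variable $x$ whose reason is a different clause. The route from $x$ through its reason and the route from $x$ through $a$ both lead to the start of the round. Up to their first meeting they form the required cycle. ∎

**The repair.** Fix such a cycle for each violated clause. We grow a subgraph $S$, initially empty, by two kinds of step.

(A) Suppose one of these cycles is not contained in $S$. If it is disjoint from $S$, add it. Otherwise add one arc of it whose ends are in $S$ and whose edges and interior nodes are not.

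(B) Grow a forest out of $S$, one unused edge at a time. From a node of $S$, or from a variable of the forest, every edge outside $S$ is allowed. From a clause $a$ of the forest, entered from $x$, only the edge to $\pi_a(x)$ is allowed. A *collision* occurs when an allowed unused edge leads to a node already in $S$ or in the forest. In that case add this edge to $S$, together with the forest paths from its two ends back to $S$, and discard the rest of the forest.

We stop when (A) does not apply and the forest is completed without a collision. This takes polynomial time. The graph $S$ always has minimum degree at least two, and each step adds at most three edge-disjoint routes. A step either creates a new cycle component, or raises the excess by one and joins at most two components.

**Lemma 4.** *If the final $S$ contains no obstruction, it yields a solution in linear time.*

*Proof.* We first set the variables of $S$ so that each clause of degree two in $S$ has a False literal, and each clause of degree three is satisfied. By Lemma 1(a) there are two kinds of component.

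On a cycle, each variable makes its literal in the next clause False.

On a theta, orient the branches away from a variable branch node $v$. Set $v$ so that its literal is False on at least two branches, which we call the first two. On these, each interior variable makes its literal in the following clause False. On the third branch, each variable after $v$ makes its literal in the preceding clause False. If the far branch node is a clause, use its neighbours on the first two branches to satisfy it instead. This is possible because at most one of those neighbours is $v$, whose literal there is False.

As there is no collision, each clause of degree two in $S$ has its third variable as its own child in the forest. Set that variable so as to satisfy the clause. Now move outwards. At a forest clause $a$ entered from $x$, change $\pi_a(x)$ from its value in σ exactly when $x$ has been changed.

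The clause $a$ was satisfied by σ, since all violated clauses are in $S$. Its third variable is outside $S$ and the forest, since otherwise there would be a collision. So $a$ stays satisfied. The clauses outside $S$ and the forest contain no changed variable. ∎

*Proof of Theorem 1(a).* Consider the first time that $S$ contains an obstruction $D$. Just before, every component had excess at most one. The component containing $D$ therefore has excess at most three. It was built from at most four cycle components and three further steps, so it is a union of at most 21 edge-disjoint routes.

Cut $D$ at the ends of these routes and at the nodes of degree at least three in the component. There are at most 48 such nodes. They leave at most 50 segments, each of which is a route in one of its two directions.

For a fixed obstruction with $\ell$ edges, sum over the cut nodes and the directions. By Lemma 2, the probability that it is kept and has such a decomposition is $O(\ell^{48}(p/2)^{\ell/2})$. The algorithm thus fails with probability

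$$O\Big(\sum_{\ell\ge g}\ell^{48}\,(p\lambda/2)^{\ell/2}\Big)\longrightarrow0. \qquad ∎$$

### D. The Easy-UNSAT side

Fix $\delta>0$ and $0<q<1/2$, and suppose that the relaxation is SAT with probability at least δ. We deduce an upper bound on λ. Constants in this subsection depend only on $p,q,\delta$.

Call a clause *open* if it is kept, and declare each variable open independently with probability $q$. Let $G$ be the set of open nodes and put $\kappa=\sqrt{pq}$. A node set $W$ is *tame* if, for every set $U$ of at most six nodes, deleting at most $K$ edges frees the induced graph $\Gamma[W\cup U]$ of obstructions. Subsets of tame sets are tame.

**Lemma 5.** *For a suitable constant $K$, the set $G$ is tame with probability at least $\delta/2$.*

*Proof.* Mark each edge independently with a probability $t>0$ such that $(1-t)^4\ge\max\{7/8,\,1/(2-2q)\}$. For an obstruction $D$ and one of its variables $v$, consider two tests.

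- *Sign test:* the signs of the edges of $D$ at $v$ agree with a fixed bad signing of $D$, up to negating $v$.
- *Mark test:* all edges of $D$ at $v$ are marked, or $v$ is open and has degree two in $D$.

Call $D$ *present* if its clauses are open and all its variables pass their test. Following McDiarmid [11], we replace the sign test by the mark test one variable at a time. We claim that this never raises the probability that some obstruction is present.

Condition on everything except the data at $v$. We may assume that no obstruction avoiding $v$ is present. Among the obstructions that need only the test at $v$, choose a maximal family with disjoint edge sets at $v$. If one of them has degree two at $v$, start with it. Let ν be the size of the family.

If there is one of degree two, all sign tests fail with probability at most $\frac12(\frac78)^{\nu-1}$. By maximality, all mark tests fail with probability at least $(1-q)(1-t)^{4\nu}$. If there is none, the two bounds are $(\frac78)^\nu$ and $(1-t)^{4\nu}$. The choice of $t$ proves the claim.

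Under the sign tests, a present obstruction makes the relaxation UNSAT. Hence, under the mark tests, no obstruction is present with probability at least δ.

Given $G$, call $D$ *almost open* if it has at most six closed nodes, all of them variables. It is then present as soon as a certain set $R(D)$ of at most 24 of its edges is marked. Choose $j$ with $(1-t^{24})^j\le\delta/2$. If some $R(D)$ is empty, or if $j$ of these sets are disjoint, the conditional probability that nothing is present is at most $\delta/2$.

So with probability at least $\delta/2$ neither happens, and a set of at most $24j$ edges meets every almost open obstruction. We also delete the at most 18 edges at the clauses of $U$, and take $K=24j+18$. ∎

Tameness will be used through a counting fact. A connected graph of rank $r$ has at most $2^{O(r+|U|)}$ subgraphs with no isolated node and with all leaves in $U$. Indeed, after repeatedly pruning the leaves outside $U$, the graph consists of $O(r+|U|)$ segments, and each such subgraph is a union of segments.

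If $W$ is tame, each component of $\Gamma[W\cup U]$ has rank at most $3K+2$, and at most $K$ components contain an obstruction. Therefore:

(∗) $\Gamma[W]$ contains $O(1)$ obstructions. For $1\le|U|\le6$, the graph $\Gamma[W\cup U]$ has $O(1)$ connected subgraphs that contain $U$ and have all their leaves in $U$.

**Lemma 6.** *Let $\ell\ge2$. A connected subgraph of Γ with at most $2\ell$ edges, and with no obstruction of at most $\sqrt\ell$ edges, has rank $O(\sqrt\ell\log\ell)$.*

*Proof.* We may take $\ell$ large. Let $d=\lfloor c_0\sqrt\ell/\log\ell\rfloor$ with $c_0$ small. Take a maximal set of nodes at mutual distance greater than $2d$. It has $k=O(\ell/d)$ elements, and they are the roots of a spanning forest of depth at most $2d$. Contract each tree of this forest.

If the rank exceeds $3k$, the resulting multigraph has more than $3k$ edges. Repeatedly delete vertices incident with at most three edges. A nonempty multigraph remains in which each vertex is incident with at least four edges.

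Search it breadth first. Until three non-tree edges have been found, every explored vertex has a child, and all but four have at least three children. Three such edges are therefore found within $O(\log\ell)$ levels. Undoing the contraction gives a connected subgraph of rank at least three with $O(d\log\ell)\le\sqrt\ell$ edges. This contradicts Lemma 1(a). ∎

Let $Z_\ell$ be the set of nodes lying on obstructions with at most $\sqrt\ell$ edges. For $1\le|U|\le16$, a *$U$-figure* is a subgraph containing $U$ such that:

- it has no isolated node, and all its leaves are in $U$;
- each of its components meets $U$;
- $\sum_v(\deg v-2)_+\le4$.

An ∅-figure is an obstruction. A $U$-figure is *$\ell$-clean* if it meets $Z_\ell$ only in $U$.

**Lemma 7.** *For real $\ell\ge2$, every $U$ and every $k\le\ell$, the number of $\ell$-clean $U$-figures with $k$ edges is at most $\kappa^{-k}\exp(O(\sqrt\ell\log^2\ell))$.*

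*Proof.* Let $X$ count those figures $T$ that are open and for which $G\setminus V(T)$ is tame. These two events are independent. The first has probability at least $\kappa^{k+16}$, since $T$ has at most 16 leaves. The second has probability at least $\delta/2$. It therefore suffices to prove that $X\le\exp(O(\sqrt\ell\log^2\ell))$ always.

Fix one figure $T_0$ counted by $X$, and let $T$ be any other. The graph $(T\cup T_0)-U$ avoids $Z_\ell$ and has $O(1)$ components. By Lemma 6, the rank of $T\cup T_0$ is $O(\sqrt\ell\log\ell)$.

The edges of $T$ outside $T_0$ fall into *bridges*. A bridge is either a single edge with both ends on $T_0$, or a component of $T-V(T_0)$ together with the edges attaching it to $T_0$. By the degree condition, a bridge has at most six attachment nodes. If it has none, $T$ is an obstruction inside the tame set $G\setminus V(T_0)$, and (∗) leaves $O(1)$ choices.

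Otherwise each bridge, when added to $T_0$, raises the excess by at least one. So there are $b=O(\sqrt\ell\log\ell)$ bridges. Each has $O(\ell^6)$ choices of attachment nodes, and then $O(1)$ choices by (∗).

Finally, cut $T_0$ at $U$, at its nodes of degree at least three, and at the attachment nodes. The edges common to $T$ and $T_0$ form a union of some of the resulting $O(b+1)$ segments. Altogether there are $\ell^{O(\sqrt\ell\log\ell)}$ choices for $T$. ∎

*Proof of Theorem 1(b).* Fix $\eta\in(0,1]$. We claim that, once $g$ is large enough in terms of $p,q,\delta,\eta$,

$$n_\ell\,\kappa^\ell\le e^{2\eta\ell}\quad\text{for all }\ell. \tag{1}$$

Let $L\ge g$ be the smallest counterexample. Then $|Z_x|\le e^{O(\sqrt x)}$ for all $2\le x\le L$.

We first count paths. Let $m(x)$ be the maximum, over nodes $u,v$ and integers $0\le k\le x$, of $\kappa^k$ times the number of paths with $k$ edges from $u$ to $v$. Five distinct paths with the same ends have a union of rank at least three. By Lemma 1(a), $m(x)\le4$ for $x<g/5$.

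Now let $g/5\le x\le L$, and take a path $u_0,\dots,u_k$ with $1\le k\le x$. Let $i\le k/2$ be the largest index with $u_i\in Z_x$, or $i=0$ if there is none. Let $j>k/2$ be the smallest such index, or $j=k$ if there is none.

The part from $u_i$ to $u_j$ is an $x$-clean figure, and the two outer parts have at most $x/2$ edges each. Summing over $i,j,u_i,u_j$ and using Lemma 7, we obtain

$$\frac{\log m(x)}{x}\le\frac{\log m(x/2)}{x/2}+O\Big(\frac{\log^2x}{\sqrt x}\Big).$$

Halve $x$ until it falls in $[g/10,g/5)$. This gives $x^{-1}\log m(x)=O(\log^2 g/\sqrt g)\le\eta$. Hence $m(x)\le4e^{\eta x}$ for all $x\le L$.

Next take an obstruction with $L$ edges. Let $U$ consist of its branch nodes in $Z_L$ and, on each branch, the first and last interior node in $Z_L$. Then $|U|\le16$. Remove from each branch the path between these two nodes, keeping its ends. At most six paths are removed, and what remains is an $L$-clean $U$-figure. Consequently

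$$n_L\kappa^L\le(|Z_L|+1)^{16}\,(L+1)^6\,e^{O(\sqrt L\log^2L)}\,4^6e^{\eta L}\le e^{2\eta L}$$

for large $g$. This contradiction proves (1).

By (1), $p\lambda\le e^{4\eta}/q$. If $\liminf p\lambda>2$, choose $q$ and η so that $e^{4\eta}/q<\liminf p\lambda$. Then for large $N$ the relaxation is SAT with probability less than δ, and δ was arbitrary. ∎

### E. A Hard region for every ε < 1/2

Let $w=2\epsilon(1-\epsilon)<1/2$ be the probability that two literals have opposite signs. Take $M$ clauses, and variables of degrees two and three with $3M$ *slots* in all. Up to rounding, a fraction τ of the slots belong to variables of degree three. Attach the random signs to the slots, and match the slots uniformly to the $3M$ positions in the clauses. The mean excess degree is $\gamma=1+\tau$, and UC is subcritical when $2w\gamma<1$.

**Lemma 8.** *There is $\tau\in[0,1]$ with $2w\gamma<1$ such that w.h.p. every assignment violates $\Omega(M)$ clauses.*

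*Proof.* If $w<1/4$, take τ = 1, so that $N=M$. Fix the signs and an assignment, and let $z$ be the fraction of True slots. The values in the clauses are independent Bernoulli($z$) variables conditioned on an event of probability at least $1/(3M+1)$. Since $3z(1-z)^2\le4/9$, the expected number of assignments violating at most $cM$ clauses is at most

$$2^M(3M+1)\binom M{\lfloor cM\rfloor}(4/9)^{(1-c)M}.$$

This tends to zero for small $c$.

For $w\ge1/4$ we interpolate [12], using the random walk of Salez [13] to respect the degrees. We use the energy $\mathcal H'$ of [2], up to a factor of two. If clause $a$ has $t_a$ True literals, this is

$$\mathcal E=\sum_a|t_a-1|=\#\{\text{True slots}\}+2\,\#\{\text{all-False clauses}\}-M .$$

In the second form the only interaction is a disjunction, which provides the convexity we need.

Let $h$ take the values $0,1,2$ with probabilities $A,\,1-A-B,\,B$. A *field* on a slot charges $y$ if that slot is False, where $y$ is the minimum of two fresh copies of $h$. Choose $m$ triples of slots and $r$ single slots, disjointly and uniformly. Charge 1 for every True slot of the formula and 2 for every all-False triple, and put a field on each chosen single slot. Let $\Phi(m,r)$ be the expected minimum cost. Then $\mathbb E\min\mathcal E=\Phi(M,0)-M$, and Φ changes by at most 2 when $m$ or $r$ changes by one.

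Suppose $f$ slots are unused. For such a slot $i$, let $c_i$ be the extra cost of making it True, truncated at 2. A new triple raises the minimum by $\min(c_i,c_j,c_k)$, and a new field raises it by $\min(c_i,y)$.

For $s=1,2$, let $x_s$ be the fraction of unused slots with $c_i\ge s$, and let $y_s=\mathbb P(h\ge s)$. The two mean increments are $\sum_s x_s^3+O(1/f)$ and $\sum_s x_sy_s^2$. Put $\mu=\sum_sy_s^3=(1-A)^3+B^3$. The inequality $x^3-3xy^2+2y^3\ge0$ for $x,y\ge0$ gives

$$\Phi(m,r+1)\le\tfrac13\Phi(m+1,r)+\tfrac23\Phi(m,r)+\tfrac23\mu+O(1/f).$$

Start from $m=0$ and $r=3M-\lceil M^{2/3}\rceil$. At each step lower $r$ by one, and raise $m$ by one with probability 1/3. The number of unused slots is a martingale with bounded steps, so w.h.p. it stays within $M^{2/3}/2$ of its initial value. Stop if it leaves this range. Summing the inequality gives

$$\Phi(0,3M)\le\Phi(M,0)+2\mu M+o(M).$$

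In $\Phi(0,3M)$ the variables decouple. A slot prefers its literal False with probability $\varphi=2A-A^2$, and prefers it True with probability $B^2$. It therefore prefers its variable to be True or False with respective probabilities

$$P=\epsilon\varphi+(1-\epsilon)B^2,\qquad Q=(1-\epsilon)\varphi+\epsilon B^2 .$$

The minimum cost of a slot has mean $1-\varphi$. A variable pays one further unit exactly when both preferences occur among its slots. This has probability $2PQ$ in degree two and $6PQ-3PQ(P+Q)$ in degree three. Altogether,

$$\frac{\mathbb E\min\mathcal E}{M}\ge-3A^2+2A^3-2B^3+3\gamma PQ-3\tau PQ(P+Q)-o(1). \tag{2}$$

Take $A=wz$ and $B=(1-w)z$ with $z$ small. Then $P+Q=2wz+O(z^2)$ and

$$PQ=2w^3z^2+2w\big[(1-w)^3-w^3\big]z^3+O(z^4).$$

On the UC line, $\tau=1/(2w)-1\in(0,1]$, the quadratic terms of (2) cancel. What remains is

$$(1-2w)^2(1+w+3w^2)\,z^3+O(z^4),$$

which is positive for small $z$. Fix such a $z$. By continuity the bound stays positive for a slightly smaller τ.

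Changing one sign or exchanging two slots changes $\min\mathcal E$ by $O(1)$. The Azuma–Hoeffding inequality therefore gives $\min\mathcal E=\Omega(M)$ w.h.p. Each violated clause contributes at most 2 to $\mathcal E$. ∎

Call the matching *simple* if no clause contains a variable twice. The next lemma adapts the argument of [14] for $(2+p)$-SAT.

**Lemma 9.** *If $2w\gamma<1$, there are $\alpha,\beta>0$ such that w.h.p., if the matching is simple:*

*(i) every set of at most $\alpha M$ clauses is satisfiable;*

*(ii) if a minimal set of clauses implying a disjunction $\Delta$ has size in $(\alpha M/2,\alpha M]$, then $\Delta$ has more than $\beta M$ literals.*

*Proof.* Let $\mathcal A$ be a nonempty minimal set of at most $\alpha M$ clauses implying $\Delta$, where $\Delta$ may be empty. In its factor graph, call a variable *private* if it has degree one and is not in $\Delta$. Delete the private variables. Call a remaining node *special* if it has degree different from two or is a variable of $\Delta$. Minimality has three consequences.

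- No clause has two private variables, since they could always satisfy it.
- A non-special variable between two non-special clauses has opposite signs in them. Otherwise we could make both its literals False and satisfy both clauses by their private variables.
- No component is a cycle without special nodes, since such a component can be satisfied separately.

The graph thus consists of $k$ special nodes, with $1\le k\le4\alpha M$, joined by $e$ chains. If $b$ of these nodes are variables of $\Delta$, then $k/2-b\le e-k\le k/2$.

We bound the expected number of such graphs. Below, $C$ denotes constants that stay bounded as α decreases. There are at most $(CM/k)^k$ choices of the special nodes and their half-edges, and at most $(3k)^e$ ways to pair these half-edges.

On a chain, each interior clause with its ordered pair of positions has at most $6M$ choices. Each interior variable with its ordered pair of slots has $3\gamma M+O(1)$ choices. Each edge is matched with conditional probability at most $1/(3M(1-\alpha))$. Each variable between two interior clauses has opposite signs with probability $w$.

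Fix $\theta\in(2w\gamma,1)$. For small α, a chain with $j$ interior clauses contributes a factor at most $C\theta^j/M$. Now sum over the chain lengths. The expected number of graphs with $k$ special nodes, at most $b$ variables of $\Delta$, and at least $s$ non-special clauses is at most

$$\big(C\sqrt{k/M}\,\big)^k\,(M/k)^b\,\theta^{s/2}.$$

Choose α so that $C\sqrt{4\alpha}\le1/2$. For (i) take $b=s=0$, and the sum over $k$ is $o(1)$. For (ii) take $b=\min(k,\beta M)$ and $s=(\alpha M/2-k)_+$. If $\beta<1/e$, then $(M/k)^b\le\beta^{-\beta M}$, so the sum is at most

$$\beta^{-\beta M}\sum_k2^{-k}\theta^{(\alpha M/2-k)_+/2}.$$

This is $o(1)$ for small β. ∎

*Proof of Theorem 2.* Take τ from Lemma 8. Measure each disjunction in a refutation by the least number of clauses that imply it. This measure is at most 1 on the axioms and is subadditive under resolution. By Lemma 9(i) it exceeds $\alpha M$ on the empty disjunction. Some disjunction therefore has measure in $(\alpha M/2,\alpha M]$, and by Lemma 9(ii) it has more than $\beta M$ literals.

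Ben-Sasson and Wigderson [15] show that if a 3-CNF on $N$ variables needs resolution width $W$, then it needs size $\exp(\Omega((W-3)^2/N))$. Here this is $e^{\Omega(N)}$.

As usual for configuration models with bounded degrees [16], the matching is simple with probability bounded away from zero. For each fixed $\ell$ we also have $\mathbb E\,n_\ell=O(1/M)$, since obstructions have positive excess. We can therefore fix a sequence of simple matchings with $g\to\infty$ for which Lemmas 8 and 9 hold w.h.p. over the signs.

For $p$ close to 1, the dilution w.h.p. deletes too few clauses to restore satisfiability. A refutation of the diluted formula is also a refutation of the full one, so the lower bound persists. ∎

## III. Concluding Remarks

At ε = 1/2 the requirement that each clause have at least one True literal does not move the threshold on any locally sparse hypergraph. Lemma 2 gives the reason. A repair crosses a clause along a prescribed pair of variables with probability 1/2, exactly as a 2-SAT implication does. For ε < 1/2 this balance is lost, and the cubic term in (2) is strictly positive.

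Theorem 1 also says that the first moment of the obstructions gives the exact threshold. For general monotone properties, expectation thresholds determine the true one only up to a logarithmic factor [17].

We have not treated the critical case $p\lambda\to2$, nor dilutions $p$ that tend to zero with $N$. The Hard region of Theorem 2 is established for resolution only, and it remains open whether other polynomial methods can refute those formulas.
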